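\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HI}{\mathcal{H}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On subdifferential chain rules of sparse and higher-order factorization models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan and So showed that the Clarke subdifferential chain rule holds with equality, for every locally Lipschitz loss, for $m\times n$ matrix factorization with latent dimension $d\ge m+n+\min\{m,n\}$ and for factorization machines with $d_0$ features and $d\ge 2d_0-1$. We prove a theorem that lowers both bounds and applies to models of every order and every sparsity pattern. If each output involves at most $k$ latent vectors and $\Delta$ is the largest number of outputs sharing a latent vector, then $d\ge k(\Delta-1)+1$ is sufficient and $d\ge\Delta$ is necessary, for the Clarke and the limiting subdifferential alike. In particular, the tensor CP map is open everywhere once $d$ is large enough, which Guan and So left open. We also find the exact threshold in several cases. It is $d_0-1$ for factorization machines, and $n_2\cdots n_k+n_1-1$ for $n_1\times\cdots\times n_k$ tensors whose first mode is short.

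\medskip
\noindent{\bf Keywords:} nonsmooth analysis, subdifferential chain rule, local surjection property, matrix factorization, factorization machine, tensors, sparsity

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 15A23, 15A69, 49J52, 49J53, 90C26
\end{abstract}

\section{Introduction}

Factorization models are commonly trained by minimizing $\ell\circ\HI$, where $\ell$ is a possibly nonsmooth loss and $\HI$ sends latent vectors in $\R^d$ to their inner products or to higher-order analogues of these. In practice one multiplies a subgradient of $\ell$ by the transposed Jacobian of $\HI$. The result need not be a subgradient of $\ell\circ\HI$, because the nonsmooth chain rule is in general only an inclusion. One would therefore like to know how large $d$ must be for equality to hold at every point and for every loss.

Guan and So~\cite{GS} approached this question through the local surjection property. They proved that $d\ge m+n+\min\{m,n\}$ suffices for $m\times n$ matrix factorization (MF), and that $d\ge 2d_0-1$ suffices for the factorization machine (FM) with $d_0$ features~\cite[Theorems~3.6 and~3.12]{GS}. For fully observed MF more is known: a pointwise criterion of Behrends~\cite{Beh}, restated in~\cite[Proposition~7]{NR}, implies that the map is locally surjective everywhere exactly when $d\ge m+n-1$. Openness of matrix products relative to their range is studied in~\cite{NR,LKB}. These results leave two questions, both raised in~\cite[Sections~3.4 and~4]{GS}. Is there any $d$ for which the tensor CANDECOMP/PARAFAC (CP) map is locally surjective everywhere? And does a smaller $d$ suffice when few entries are observed?

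Our main result, Theorem~\ref{thm:main}, answers both questions. It shows that, for models of a fixed order, the required dimension is determined up to a constant factor by the largest number of outputs that share a latent vector. Theorems~\ref{thm:graph} and~\ref{thm:exact} then give exact thresholds for several families. The table lists some consequences, with $n_1\le\dots\le n_k$. ``Exactly'' means that for every smaller $d$ the chain rule itself fails for some Lipschitz loss.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Model & Previous sufficient $d$ & This paper\\
\midrule
MF, $\le a$ entries per row, $\le b$ per column & $m+n-1$ \cite{Beh} & $a+b-1$\\
FM & $2d_0-1$ \cite{GS} & exactly $d_0-1$\\
CP, any format & open & $\prod_j n_j-\prod_j(n_j-1)$\\
CP, $n_2\ge(k-1)(2n_1-1)$ & open & exactly $n_2\cdots n_k+n_1-1$\\
\bottomrule
\end{tabular}
\end{center}

\noindent For general CP formats our bound is optimal only up to the factor $k$. Our lower bound also shows that one statement of~\cite{GS} on tensors has to be corrected (Remark~\ref{rmk:correction}).

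The proofs for MF and FM in~\cite{GS} rotate the latent space, which is not a symmetry of higher-order models. We show instead that points with surjective Jacobian are dense in every real fiber of $\HI$. At a singular point, a vector annihilating the Jacobian determines many entries of the latent vectors. For large $d$, those entries have more freedom within the fiber than the annihilating vector can account for.

Section~\ref{sec:prelim} fixes the notation and the models. Section~\ref{sec:main} proves the lower bound and the main theorem, and then treats matrices, tensors and neural models in turn. Section~\ref{sec:end} states what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\B$ for the closed unit ball, $z_S$ for the subvector of $z$ indexed by $S$, and $J_F(z)$ for the Jacobian of $F$ at $z$. Let $V$ be a finite set. A matrix $P\in\R^{d\times V}$ has rows $p^r\in\R^V$ and columns $p_v\in\R^d$; the columns are the latent vectors. For $u\in\R^V$ and $e\subseteq V$ we put $u^e=\prod_{v\in e}u_v$, and $D_v$ is the partial derivative in $u_v$. A polynomial is \emph{multiaffine} if it is a linear combination of the monomials $u^e$.

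For a field $\K\subseteq\R$ and a real vector $z$, the field generated by $\K$ and the entries of $z$ is $\K(z)$, and its transcendence degree over $\K$ is $\td_\K(z)$. We call $z$ algebraic over a field if all its entries are. We use two standard facts about a finitely generated extension $\LL'/\LL$ in characteristic zero~\cite[Chapter~VIII]{Lang}. Every derivation of $\LL$ extends to $\LL'$. If the extension is not algebraic, then $\LL'$ has a nonzero derivation that vanishes on $\LL$.

\subsection{Generalized differentiation}

For a locally Lipschitz $f$, let $\widehat\partial f$, $\partial f$ and $\partial_Cf$ be its Fr\'echet, limiting and Clarke subdifferentials. Thus $\partial f(z)$ consists of the limits of sequences $\xi_j\in\widehat\partial f(z_j)$ with $z_j\to z$. It is nonempty, and its convex hull is $\partial_Cf(z)$~\cite[Theorems~8.49, 9.13 and~9.61]{RW}. If $F$ is $C^1$ and $\ell$ is locally Lipschitz, then by~\cite[Theorem~10.6]{RW}
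\begin{equation}\label{eq:incl}
J_F(z)^\T\widehat\partial\ell(F(z))\subseteq\widehat\partial(\ell\circ F)(z),\qquad
\partial(\ell\circ F)(z)\subseteq J_F(z)^\T\partial\ell(F(z)).
\end{equation}
The \emph{limiting chain rule} holds at $z$ if the second inclusion is an equality. The \emph{Clarke chain rule} is the same equality with $\partial_C$ in place of $\partial$. The map $F$ is \emph{locally surjective} at $z$ if $F(z)$ is an interior point of $F(z+t\B)$ for every $t>0$.

\subsection{The models}\label{sec:models}

Let $\phi=(\phi_1,\dots,\phi_N)$ consist of linearly independent multiaffine polynomials on $\R^V$ without constant terms. We study
\[
\HI_\phi(P)=\sum_{r=1}^d\phi(p^r),\qquad\text{from $\R^{d\times V}$ to $\R^N$.}
\]
For $e\subseteq V$, let $R(e)$ be the set of those $i$ for which $\phi_i$ involves some $u_v$ with $v\in e$. Put
\[
\nu(\phi)=\max\{|R(e)|:\text{the monomial $u^e$ occurs in some $\phi_i$}\}.
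\]

The main case is that of a \emph{pattern} $E$, meaning a nonempty family of subsets of $V$, called edges, each of size at least two. Here $\phi=(u^e)_{e\in E}$, and we write $\HI_E$ and $\nu(E)$. So $\nu(E)$ is the largest number of edges that meet a given edge, the edge itself included. Let $\Delta(E)$ be the largest number of edges through a vertex. If all edges have size at most $k$, then
\begin{equation}\label{eq:nu}
\Delta(E)\le\nu(E)\le k(\Delta(E)-1)+1.
\end{equation}

When $E$ is a graph, $\HI_E(P)=(p_v^\T p_w)_{vw\in E}$. Bipartite graphs give MF with a prescribed set of observed entries. The complete graph on $d_0$ vertices gives the FM map of~\cite{GS}, up to a scaling of its outputs. CP factorization corresponds to the family of all sets having one element in each of $k$ disjoint sets, the modes, of sizes $n_1,\dots,n_k$. Finally, if $G$ is a family of nonempty sets and $v_1,\dots,v_h$ are distinct vertices lying in none of them, we write $[h]\times G$ for the pattern $\{\{v_i\}\cup g:i\in[h],\ g\in G\}$.

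\section{Local surjection property and subdifferential chain rules}\label{sec:main}

\subsection{Failure of the chain rules}

Local surjectivity implies the Clarke chain rule~\cite[Theorem~2.3.10]{Cla}. We first record that it also implies the limiting one, and that it is necessary for either unless the Jacobian vanishes.

\begin{proposition}\label{prop:equiv}
For a $C^1$ map $F$ and a point $z$, the following are equivalent.
\begin{enumerate}
\item[(i)] The Clarke chain rule holds at $z$ for every locally Lipschitz $\ell$.
\item[(ii)] The limiting chain rule holds at $z$ for every locally Lipschitz $\ell$.
\item[(iii)] $J_F(z)=0$, or $F$ is locally surjective at $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $y=F(z)$ and assume (iii). If $J_F(z)=0$, both sides of the limiting chain rule equal $\{0\}$. Otherwise, let $\xi\in\partial\ell(y)$, and take $y_j\to y$ and $\xi_j\to\xi$ with $\xi_j\in\widehat\partial\ell(y_j)$. Local surjectivity gives $z_j\to z$ with $F(z_j)=y_j$ for large $j$. By~\eqref{eq:incl}, $J_F(z_j)^\T\xi_j\in\widehat\partial(\ell\circ F)(z_j)$, and so $J_F(z)^\T\xi\in\partial(\ell\circ F)(z)$. This proves (ii). Taking convex hulls shows that (ii) implies (i).

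Suppose now that (iii) fails. Then $J_F(z)\neq0$, and for some $t>0$ there are points $y_j\to y$ outside the compact set $F(z+t\B)$. Let $\ell$ be the distance to the closed set $F(z+t\B)\cup\{y_1,y_2,\dots\}$. Each $y_j$ is isolated in this set, so $\ell=\|\cdot-y_j\|$ near $y_j$. Hence $\B\subseteq\partial\ell(y)\subseteq\partial_C\ell(y)$. But $\ell\circ F$ vanishes near $z$, so both chain rules fail.
\end{proof}

This motivates the following terminology.

\begin{definition}
A latent dimension $d\ge1$ is \emph{good} for a model if its map is locally surjective everywhere. It is \emph{bad} if local surjectivity fails at some point with nonzero Jacobian. The model has \emph{threshold} $d^*$ if every $d\ge d^*$ is good and every $d<d^*$ is bad.
\end{definition}

For good $d$, both chain rules hold at all points and for all locally Lipschitz losses. For bad $d$, both fail at some point for some Lipschitz loss. All our lower bounds come from one obstruction. The same subpatterns obstruct primality of the associated ideals; see~\cite[Proposition~4.4]{CW} and~\cite[Proposition~2.5]{GW}.

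\begin{proposition}\label{prop:lower}
If $E$ contains a pattern $[h]\times G$ with $|G|\ge2$, then every $d\le|G|+h-2$ is bad. In particular, every $d<\Delta(E)$ is bad.
\end{proposition}

\begin{proof}
Put $\psi(u)=(u^g)_{g\in G}$. The outputs indexed by $[h]\times G$ form the matrix $X^\T\Psi$, where $X$ has columns $p_{v_1},\dots,p_{v_h}$ and $\Psi$ has rows $\psi(p^r)$. Let $b=\min\{d,|G|-1\}$ and $a=d-b$, so that $1\le b<|G|$ and $0\le a<h$. Take the first $a$ rows of $P$ to be the indicator vectors of $v_1,\dots,v_a$. Take the other $b$ rows to vanish at $v_1,\dots,v_h$ and to have linearly independent images under $\psi$. This is possible because distinct monomials are linearly independent. Then $X^\T\Psi=0$, $\rank X=a$ and $\rank\Psi=b$. The Jacobian is nonzero since $\Psi\ne0$.

Let $I$ and $J$ index column bases of $X$ and $\Psi$, and pick column indices $i\notin I$ and $j\notin J$. Consider a point near $P$, with matrices $X'$ and $\Psi'$, such that $X'^\T\Psi'$ vanishes outside the entry $(i,j)$. The columns of $X'$ in $I$ and the columns of $\Psi'$ in $J$ span orthogonal subspaces of dimensions $a$ and $b$. As $a+b=d$, these are orthogonal complements. Column $i$ of $X'$ is orthogonal to the second subspace, so it lies in the first. Column $j$ of $\Psi'$ is orthogonal to the first. Thus the entry $(i,j)$ vanishes too, and $\HI_E$ is not locally surjective at $P$.

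For the last assertion, take a vertex $v$ of maximum degree, $h=1$ and $G=\{e\setminus\{v\}:v\in e\in E\}$.
\end{proof}

\subsection{Local surjection property of multiaffine models}

Let $F:\R^n\to\R^N$ be a polynomial map and let $y\in\R^N$. Let $\K$ be the countable field generated by the coefficients of $F$ and the entries of $y$. We call $z\in F^{-1}(y)$ \emph{generic} if every polynomial over $\K$ that vanishes at $z$ vanishes on a neighborhood of $z$ in $F^{-1}(y)$. Genericity is relative to the fiber, and the value $y$ is arbitrary. Whenever a generic point is given, $\K$ denotes the field attached to its fiber.

\begin{lemma}\label{lem:generic}
If $J_F$ is surjective at every generic point of every fiber, then $F$ is locally surjective everywhere.
\end{lemma}

\begin{proof}
The zero set of a polynomial in a fiber is closed, so its relative boundary is closed and nowhere dense. The nongeneric points form a countable union of such boundaries. By Baire's theorem, generic points are dense in the fiber. Given $z$ and $t>0$, choose a generic $z'$ with $F(z')=F(z)$ and $\|z'-z\|\le t/2$. By the submersion theorem, $F(z'+(t/2)\B)$ is a neighborhood of $F(z)$.
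\end{proof}

Call $S\subseteq[n]$ an \emph{affine block} if $F$ has total degree at most one in the variables indexed by $S$. Within an affine block one moves along a real fiber by solving linear equations, and this yields the following count.

\begin{lemma}\label{lem:count}
Let $z$ be generic, let $S$ be an affine block, and put $\LL=\K(z_{[n]\setminus S})$. Let $R\subseteq[N]$ contain the indices of all components of $F$ that involve a variable in $S$. Let $M$ be the submatrix of $J_F(z)$ with rows $R$ and columns $S$.
\begin{enumerate}
\item[(a)] We have $\td_\LL(z_S)\ge|S|-\rank M\ge|S|-|R|$.
\item[(b)] Suppose that $\lambda\in\R^R$ has an entry equal to $1$, that $M^\T\lambda=0$, and that $z_S$ is algebraic over $\LL(\lambda)$. Then $|S|<|R|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S_1\subseteq S$ index a column basis of $M$, and put $S_0=S\setminus S_1$. Since $S$ is an affine block, every small change of $z_{S_0}$ can be offset by a small change of $z_{S_1}$ so that the point stays in the fiber. Suppose that a polynomial $g$ over $\LL$ vanishes at $z_{S_0}$. After clearing denominators, $g=\tilde g(\cdot,z_{[n]\setminus S})$ for a polynomial $\tilde g$ over $\K$. By genericity, $g$ vanishes on a neighborhood of $z_{S_0}$ in $\R^{S_0}$, so $g=0$. Thus the entries of $z_{S_0}$ are algebraically independent over $\LL$.

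(b) The entries of $M$ lie in $\LL$, again because $S$ is an affine block. Say $\lambda_i=1$. The equations $M^\T\xi=0$ and $\xi_i=1$ define over $\LL$ an affine space of dimension $|R|-\rank M-1$ that contains $\lambda$. Therefore
\[
|S|-\rank M\le\td_\LL(z_S)\le\td_\LL(\lambda)\le|R|-\rank M-1.\qedhere
\]
\end{proof}

We can now prove the main result. The affine block in its proof has one entry in each row of $P$, and the column of that entry may change from row to row.

\begin{theorem}\label{thm:main}
For every $\phi$ as in Section~\ref{sec:models}, every $d\ge\nu(\phi)$ is good. In particular, let $E$ be a pattern whose edges have size at most $k$. Provided
\[
d\ge k(\Delta(E)-1)+1,
\]
the Clarke and limiting chain rules of $\ell\circ\HI_E$ hold everywhere for every locally Lipschitz $\ell$. If $d<\Delta(E)$, both fail at some point for some Lipschitz $\ell$.
\end{theorem}

\begin{proof}
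Suppose that the Jacobian of $\HI_\phi$ is not surjective at a generic point $P$. By Lemma~\ref{lem:generic}, it suffices to deduce that $d<\nu(\phi)$. There is $\lambda\ne0$ such that $f=\sum_i\lambda_i\phi_i$ satisfies
\begin{equation}\label{eq:crit}
\nabla f(p^r)=0\qquad\text{for all }r\in[d].
\end{equation}
The polynomial $f$ is nonzero and has no constant term. Let $u^e$, with $e=\{v_1,\dots,v_l\}$, be a monomial of largest degree in $f$, and put $R=R(e)$. Then $|R|\le\nu(\phi)$ and $\lambda_R\ne0$. Scale $\lambda$ so that an entry of $\lambda_R$ equals $1$.

For $j\in[l]$ put $f_j=D_{v_1}\cdots D_{v_j}f$. Only the $\phi_i$ with $i\in R$ contribute to $f_j$, so its coefficients lie in $\K(\lambda_R)$. By~\eqref{eq:crit} we have $f_1(p^r)=0$, whereas $f_l$ is a nonzero constant. Hence for each $r$ there is $j(r)\in\{2,\dots,l\}$ with
\[
f_{j(r)-1}(p^r)=0\qquad\text{and}\qquad f_{j(r)}(p^r)\ne0.
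\]
Let $S=\{(r,v_{j(r)}):r\in[d]\}$. This is an affine block, because $\phi$ is multiaffine and $\HI_\phi$ is a sum over rows. Only the components in $R$ involve its variables.

Let $\LL$ and $M$ be as in Lemma~\ref{lem:count}. Then $M^\T\lambda_R=0$ by~\eqref{eq:crit}. Fix $r$ and write $j=j(r)$. By multiaffinity, $f_{j-1}=u_{v_j}f_j+g$, where neither $f_j$ nor $g$ involves $u_{v_j}$. All other entries of row $r$ lie in $\LL$, so
\[
p^r_{v_j}=-g(p^r)/f_j(p^r)\in\LL(\lambda_R).
\]
Lemma~\ref{lem:count}(b) now gives $d=|S|<|R|\le\nu(\phi)$. The statements on patterns follow from~\eqref{eq:nu} and Propositions~\ref{prop:equiv} and~\ref{prop:lower}.
\end{proof}

It is useful to compare this with work in algebraic geometry. The components of $\HI_E$ generate the Lov\'asz--Saks--Schrijver ideal of $E$. Conditions for this ideal to be a complete intersection are given in~\cite{CW,Kap} for graphs and in~\cite{GW} for hypergraphs; see~\cite{CS,Xie} for recent work on complete graphs. Glazer and Hendel~\cite{GH} show that a sum of $N$ nondegenerate morphisms to an $N$-dimensional space, in separate variables, is flat. This parallels the case $d\ge N$ of Theorem~\ref{thm:main}. Flatness gives openness over $\mathbb C$, but not over $\R$: the map $u\mapsto u_1^2+\dots+u_d^2$ is flat for every $d$ and is never locally surjective at the origin. In our proof, multiaffinity excludes this behavior.

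\subsection{Matrix factorization and factorization machine}

For MF with at most $a$ observed entries in each row and at most $b$ in each column, Theorem~\ref{thm:main} shows that every $d\ge a+b-1$ is good, whatever the size of the matrix. By Proposition~\ref{prop:lower}, a fully observed $b\times a$ block allows no better bound in terms of $a$ and $b$. For individual graphs we can say more.

Let $\Gamma(v)$ be the set of neighbors of $v$ in a graph $E$, and put
\[
\mu=\max_{vw\in E}|\Gamma(v)\cup\Gamma(w)|,\qquad
\beta=\max\{a+b:\ a,b\ge1,\ E\text{ contains }K_{a,b}\}.
\]
Let $\kappa$ be the degeneracy, that is, the least number such that every induced subgraph has a vertex of degree at most $\kappa$. A bipartite graph is \emph{chordal bipartite} if it has no induced cycle of length six or more. Examples are forests and complete bipartite graphs. The class is closed under taking induced subgraphs, and every graph in it has a vertex $v$ for which the sets $\Gamma(w)$, $w\in\Gamma(v)$, are totally ordered by inclusion~\cite{BK,HKS}.

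\begin{theorem}\label{thm:graph}
For a graph $E$, every $d\ge\min\{\mu,\Delta(E)+\kappa\}-1$ is good. If $E$ is complete or chordal bipartite, its threshold is $\beta-1$. In particular, the threshold is $d_0-1$ for FM and $m+n-1$ for fully observed MF.
\end{theorem}

\begin{proof}
Suppose that the Jacobian is not surjective at a generic point $P$. Then there is a nonzero $\lambda\in\R^E$ with $\sum_{i\in\Gamma(v)}\lambda_{vi}p_i=0$ for every $v$. For as long as possible, delete a vertex whose remaining neighbors have linearly independent columns. Let $W$ be the set of vertices left, and put $\Gamma_W(v)=\Gamma(v)\cap W$. No endpoint of an edge in the support of $\lambda$ is deleted, since the first one to go would still have dependent neighbors. So $W\ne\varnothing$, and for every $v\in W$ the columns indexed by $\Gamma_W(v)$ are dependent.

Let $w\in W$, and let $\alpha\in\R^d$ be orthogonal to all $p_i$ with $i\in\Gamma_W(w)$. Replace $p_w$ by $p_w+t\alpha$ and keep the other columns in $W$. This preserves the outputs on edges inside $W$. Now restore the deleted vertices in reverse order. Each must have prescribed inner products with its neighbors already placed, whose columns are independent for small $t$. Choosing each time the solution nearest to the original column, we obtain a continuous path in the fiber through $P$.

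Take any $v\in W$, any minimal set $C\subseteq\Gamma_W(v)$ indexing dependent columns, and any $w\in C$. Linear dependence is the vanishing of minors, so by genericity the columns in $C$ remain dependent along the path for small $t$. The columns in $C\setminus\{w\}$ are independent and do not move. Their span therefore contains $p_w+t\alpha$ for all small $t$, and hence $\alpha$. Since $\alpha$ was arbitrary, the columns indexed by $\Gamma_W(w)\cup C$ span $\R^d$. They satisfy two independent relations: one on $C$, which involves $p_w$, and one on $\Gamma_W(w)$, which does not. Thus
\begin{equation}\label{eq:graph}
d\le|\Gamma_W(w)\cup C|-2.
\end{equation}

As $vw\in E$, this gives $d\le\mu-2$. Choosing $v$ with $|\Gamma_W(v)|\le\kappa$ gives $d\le\Delta(E)+\kappa-2$. If $E$ is chordal bipartite, choose $v$ such that the sets $\Gamma_W(i)$, $i\in\Gamma_W(v)$, are nested, and choose $w\in C$ with $\Gamma_W(w)$ smallest. Then every vertex of $C$ is adjacent to every vertex of $\Gamma_W(w)$, and~\eqref{eq:graph} gives $d\le\beta-2$. For a complete graph, $\mu=\beta=d_0$. All the upper bounds now follow from Lemma~\ref{lem:generic}.

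Finally, let $E$ contain $K_{a,b}$ with $a\le b$ and $a+b=\beta$. If $b\ge2$, Proposition~\ref{prop:lower}, with $h=a$ and $G$ consisting of $b$ singletons, shows that every $d\le\beta-2$ is bad. If $b=1$, there is no such $d$.
\end{proof}

Placing vectors one vertex at a time goes back to Lov\'asz, Saks and Schrijver~\cite{LSS}. The number $\Delta(E)+\kappa-1$ appears in Kapon's bound for the zero fiber to have the expected dimension as an algebraic variety~\cite{Kap}. As noted in the introduction, the local surjection statement for fully observed MF is due to Behrends. The upper bound for FM can also be deduced, by shifting the diagonal, from the openness of $P\mapsto P^\T P$ relative to its range~\cite[Theorem~9]{NR}.

We next consider the training of an FM on samples $x^1,\dots,x^n\in\R^{d_0}$. Its prediction for the $i$th sample is the $i$th component $f_i(P)$ of $\HI_\phi(P)$, where
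\begin{equation}\label{eq:data}
\phi_i(u)=\sum_{v<w}x^i_vx^i_w\,u_vu_w.
\end{equation}

\begin{corollary}\label{cor:data}
Suppose that the polynomials~\eqref{eq:data} are linearly independent and that each feature is nonzero in at most $\tau$ samples. If $d\ge\min\{d_0-1,\,n,\,2\tau-1\}$, then for all locally Lipschitz $\ell_i:\R\to\R$ and all $P$,
\[
\partial_C\Big(\sum_{i=1}^n\ell_i\circ f_i\Big)(P)=\sum_{i=1}^n\partial_C\ell_i(f_i(P))\,\nabla f_i(P).
\]
The same holds with $\partial$ in place of $\partial_C$.
\end{corollary}

\begin{proof}
We have $\nu(\phi)\le\min\{n,2\tau-1\}$. Moreover, $\HI_\phi$ is the FM map followed by a surjective linear map. So $d$ is good by Theorem~\ref{thm:main} or Theorem~\ref{thm:graph}. The limiting subdifferential of $y\mapsto\sum_i\ell_i(y_i)$ is the product of those of the $\ell_i$~\cite[Proposition~10.5]{RW}, and taking convex hulls gives the same for $\partial_C$. Now apply Proposition~\ref{prop:equiv}.
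\end{proof}

In~\cite[Corollary~3.14]{GS}, the Clarke formula requires $d\ge2d_0-1$ and that any two samples share at most one feature. The latter condition implies our independence assumption once the samples with $\phi_i=0$, which contribute only constants, are discarded.

\subsection{Tensor factorization}

Theorem~\ref{thm:main} already applies to tensors of any order. We now show that when one mode is short, the obstruction of Proposition~\ref{prop:lower} determines the threshold.

Let $U$ be the disjoint union of $V_2,\dots,V_k$. Let $G$ be a nonempty family of subsets of $U$, each having exactly one element in every $V_j$. Let $\Delta_j$ be the largest number of members of $G$ through a vertex of $V_j$, and put $\sigma=\Delta_2+\dots+\Delta_k$.

\begin{theorem}\label{thm:exact}
If $h=1$ or $|G|\ge(2h-1)\sigma$, then the pattern $[h]\times G$ has threshold $|G|+h-1$.
\end{theorem}

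In the proof of Theorem~\ref{thm:main}, each row contributed one entry to the affine block. Here we need rows that contribute $h$ entries, and the next lemma provides them. Its proof is a field-theoretic form of the classical computation of tangent spaces to a dual variety. For $u\in\R^U$ and $q\in\R^G$, write $\psi(u)=(u^g)_{g\in G}$ and $f_q(u)=q^\T\psi(u)$.

\begin{lemma}\label{lem:singular}
Let $\K\subseteq\R$ be a field. Suppose that $\nabla f_q(u)=0$ and $\td_\K(q)>(h-1)\sigma$. Then some $V_j$ has a subset $I$ of size $h$ such that $u_I$ is algebraic over $\K(q,u_{U\setminus I})$.
\end{lemma}

\begin{proof}
For each $j$, choose $A_j\subseteq V_j$ such that $u_{A_j}$ is a transcendence basis of $\K(q,u)$ over $\K(q,u_{U\setminus V_j})$. If some $V_j\setminus A_j$ has at least $h$ elements, any $h$ of them form a suitable $I$. Suppose instead that $|V_j\setminus A_j|\le h-1$ for all $j$, and put $A=\bigcup_jA_j$. Adjoining the blocks $u_{A_j}$ one at a time shows that the entries of $u_A$ are algebraically independent over $\K(q)$.

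Let $G'$ consist of the members of $G$ not contained in $A$. Then $|G'|\le(h-1)\sigma<\td_\K(q)$, so $\K(q)$ is not algebraic over $\K(q_{G'})$. Take a nonzero derivation $\delta$ of $\K(q)$ that vanishes on $\K(q_{G'})$, and extend it to $\K(q,u)$. Euler's identity gives $f_q(u)=0$. Applying $\delta$ to this equation, we obtain
\[
0=f_{\delta q}(u)+\nabla f_q(u)^\T\delta u=f_{\delta q}(u).
\]
But $f_{\delta q}$ is a nonzero polynomial over $\K(q)$ that involves only the variables in $A$. This contradicts the independence of $u_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $E=[h]\times G$. The lower bound is Proposition~\ref{prop:lower}; if $|G|=1$, then $h=1$ and it is vacuous. For $h=1$ we have $\nu(E)=|G|$, and Theorem~\ref{thm:main} applies. So let $h\ge2$ and $d\ge|G|+h-1$. Write the rows of $P$ as $(x^r,y^r)\in\R^h\times\R^U$, so that
\[
\HI_E(P)=\sum_{r=1}^d\psi(y^r)(x^r)^\T\in\R^{G\times h}.
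\]
By Lemma~\ref{lem:generic}, it suffices to rule out a generic point $P$ with nonsurjective Jacobian. At such a point there is $\Lambda\in\R^{G\times h}$, with an entry equal to $1$, such that
\begin{equation}\label{eq:Lambda}
\Lambda^\T\psi(y^r)=0\quad\text{and}\quad\nabla f_{\Lambda x^r}(y^r)=0\qquad\text{for all }r\in[d].
\end{equation}
Let $L=\spn\{\psi(y^r):r\in[d]\}$ and $s=|G|-\dim L$. The range of $\Lambda$ lies in $L^\perp$, so $s\ge1$.

\smallskip
\emph{Step 1: every nonzero $q\in L^\perp$ satisfies $\td_\K(q)>(h-1)\sigma$.}
Choose $g=\{v_2,\dots,v_k\}\in G$ with $q_g\ne0$. In the sequence
\[
f_q,\quad D_{v_2}f_q,\quad\dots,\quad D_{v_2}\cdots D_{v_k}f_q=q_g,
\]
the first term vanishes at every $y^r$ and the last vanishes nowhere. For each $r$, take a term that vanishes at $y^r$ while the next one does not. As in the proof of Theorem~\ref{thm:main}, this expresses an entry $y^r_{v(r)}$, with $v(r)\in g$, as a rational function of $q$ and the other entries of $y^r$.

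The set $S_0=\{(r,v(r)):r\in[d]\}$ is an affine block, and at most $h\sigma$ edges of $E$ meet $g$. Let $\LL_0$ be generated over $\K$ by the entries of $P$ outside $S_0$. The entries of $P_{S_0}$ lie in $\LL_0(q)$, so Lemma~\ref{lem:count}(a) gives
\[
\td_\K(q)\ge\td_{\LL_0}(q)\ge\td_{\LL_0}(P_{S_0})\ge d-h\sigma>(h-1)\sigma,
\]
where we used $d>|G|\ge(2h-1)\sigma$.

\smallskip
\emph{Step 2: choice of rows.}
Choose $B\subseteq[d]$ such that the vectors $\psi(y^b)$, $b\in B$, form a basis of $L$. Then $|B|=|G|-s$, and at least $s+h-1$ rows lie outside $B$. For $r\notin B$, write $\psi(y^r)=\sum_{b\in B}c_{rb}\psi(y^b)$. Adding any $\alpha\in\R^h$ to $x^r$ and subtracting $c_{rb}\alpha$ from each $x^b$ leaves $\HI_E(P)$ unchanged. So the vectors $x^r$, $r\notin B$, can be perturbed freely within the fiber, and the determinant of any $h$ of them does not vanish identically near $P$ in the fiber. By genericity, any $h$ of them are linearly independent at $P$.

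Hence at most $h-1$ of them lie in the proper subspace $\ker\Lambda$. We can therefore choose $C\subseteq[d]\setminus B$ with $|C|=s$ such that $q^r:=\Lambda x^r\ne0$ for all $r\in C$.

\smallskip
\emph{Step 3: the contradiction.}
Let $r\in C$. Since $q^r\in L^\perp$, Step~1 and~\eqref{eq:Lambda} allow us to apply Lemma~\ref{lem:singular}. It gives a set $I_r$ of size $h$, contained in a single $V_j$, such that $y^r_{I_r}$ is algebraic over $\K(q^r,y^r_{U\setminus I_r})$. Let $S$ consist of the positions of $x^b$ for $b\in B$ and of $y^r_{I_r}$ for $r\in C$. In each row $S$ meets at most one mode, so it is an affine block. Its size is
\[
|S|=h(|G|-s)+hs=|E|.
\]

Let $\LL$ be generated over $\K$ by the entries of $P$ outside $S$. For $r\in C$, the entries of $x^r$ and $y^r_{U\setminus I_r}$ lie in $\LL$, so $y^r_{I_r}$ is algebraic over $\LL(\Lambda)$. The vectors $x^b$ form the unique solution of the linear system
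\[
\sum_{b\in B}\psi(y^b)(x^b)^\T=\HI_E(P)-\sum_{r\notin B}\psi(y^r)(x^r)^\T.
\]
The entries of $\HI_E(P)$ lie in $\K$, so the coefficients and the right-hand side are algebraic over $\LL(\Lambda)$. The same then holds for the $x^b$, and thus for all of $P_S$. Lemma~\ref{lem:count}(b), with $R=E$ and $\lambda=\Lambda$, gives $|S|<|E|$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:cp}
Consider the CP factorization of $n_1\times\dots\times n_k$ tensors, where $k\ge2$ and $n_1\le\dots\le n_k$. Every $d<n_2\cdots n_k+n_1-1$ is bad, and every
\[
d\ge\prod_{j=1}^kn_j-\prod_{j=1}^k(n_j-1)
\]
is good. The latter bound is at most $k\,n_2\cdots n_k$. If $n_1=1$ or $(2n_1-1)\sum_{j=2}^k1/n_j\le1$, then the threshold is exactly $n_2\cdots n_k+n_1-1$.
\end{corollary}

\begin{proof}
The pattern is $E=[n_1]\times G$ with $|G|=n_2\cdots n_k=\Delta(E)$ and $\Delta_j=|G|/n_j$. Each edge is disjoint from exactly $\prod_j(n_j-1)$ edges, so the displayed bound is $\nu(E)$. Apply Proposition~\ref{prop:lower} (the first claim is vacuous if $|G|=1$), Theorem~\ref{thm:main}, \eqref{eq:nu} and Theorem~\ref{thm:exact}.
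\end{proof}

For $k=3$, local surjectivity at the origin already holds for $d\ge n_1n_2$~\cite[Proposition~3.17]{GS}. To have it everywhere, one needs at least the largest product $n_2n_3$.

\subsection{Neural models}

The preceding results cover the remaining maps of~\cite[Section~3.4]{GS}. Generalized MF with observed set $\mathbb D\subseteq[m]\times[n]$ has the pattern $[1]\times\mathbb D$. The neural FM with $h$ hidden units has the pattern $[h]\times K_{d_0}$. The third-order FM has as edges all triples of features.

\begin{corollary}\label{cor:neural}
Let $d_0\ge3$.
\begin{enumerate}
\item[(a)] Generalized MF has threshold $|\mathbb D|$.
\item[(b)] For the neural FM, every $d\ge\binom{d_0}2+(h-1)(2d_0-3)$ is good, and every $d<\binom{d_0}2+h-1$ is bad.
\item[(c)] For the third-order FM, every $d\ge\binom{d_0}3-\binom{d_0-3}3$ is good, and every $d<\binom{d_0-1}2$ is bad.
\item[(d)] For data as in Corollary~\ref{cor:data}, the map sending the parameters of a neural FM to its $hn$ preactivations on the samples is locally surjective everywhere if $d\ge n+(h-1)(2\tau-1)$.
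\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:exact} with $h=1$. In (b) and (c) the upper bounds equal $\nu(E)$, and the lower bounds come from Proposition~\ref{prop:lower}. The map in (d) is that of the polynomials $w_s\phi_i(u)$, $s\in[h]$, $i\in[n]$, in the variables $(w,u)$, with $\phi_i$ as in~\eqref{eq:data}. They are multiaffine and linearly independent, and their value of $\nu$ is at most $n+(h-1)(2\tau-1)$.
\end{proof}

Part (d) supplies the hypothesis under which~\cite[Corollary~3.22]{GS} computes the Clarke subdifferential of the training objective.

\begin{remark}\label{rmk:correction}\upshape
Part (a) contradicts~\cite[Proposition~3.18]{GS}, which asserts that $(x,Y,Z)\mapsto Y^\T\operatorname{diag}(x)Z\in\R^{m\times n}$ is locally surjective everywhere for $d\ge m+n+\min\{m,n\}$. For a direct counterexample, take $m=n=4$, $d=12$ and $x=0$. Let the outer products of corresponding rows of $Y$ and $Z$ be twelve distinct matrix units. At any nearby point, an output that vanishes in those twelve positions forces $x=0$. So no nonzero multiple of a thirteenth matrix unit is attained nearby.

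The proof in~\cite{GS} first perturbs $x$ to have no zero entry, and this step may leave the fiber. Since~\cite[Corollary~3.23]{GS} is derived from that proposition, its dimension condition should be replaced by $d\ge|\mathbb D|$.
\end{remark}

\section{Concluding remarks}\label{sec:end}

For a factorization model of order $k$, we have determined up to the factor $k$ the latent dimension from which the Clarke and limiting chain rules hold for all locally Lipschitz losses. We have determined it exactly for FM, for MF on chordal bipartite patterns, for generalized MF, and for tensors with a short mode.

The exact value for balanced tensors remains open. For $n\times n\times n$ tensors, Corollary~\ref{cor:cp} places the least good dimension between $n^2+n-1$ and $3n^2-3n+1$, and we do not know whether $n_2\cdots n_k+n_1-1$ is the threshold for every format. Shortness of the first mode is used only in Step~1 of the proof of Theorem~\ref{thm:exact}. It would also be interesting to know whether the factor $k$ in Theorem~\ref{thm:main} can be replaced by an absolute constant. Finally, our lower bounds use losses built for the purpose, so particular losses may need a smaller dimension.

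\end{document}
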